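# A Universal Finite Alphabet for Quantized Gradient Tracking in Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The quantized gradient tracking algorithm Q-DGT converges linearly over directed networks, but the number of levels prescribed for it grows with the network unless mixing is slowed down. We ask whether this trade-off is inherent. For the common scaling function of Q-DGT it is: a star with $n$ nodes and mixing parameter $\beta$ needs $\Omega(\beta n)$ levels. We then give an encoding-decoding scheme that removes it. Every message for a vector in $\mathbb R^m$ has $14m+6$ bits, whatever the digraph, the condition number and the convergence rate. For step sizes below an explicit bound, the effect on the certified rate is that of a small increase in the condition number, and the increase vanishes with the step size while the alphabet stays fixed. We also compare the resulting rate with the true worst-case rate of the unquantized method. For scalar problems, three-level links cost a factor of at most 11 on every network.

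## I. Introduction

In distributed optimization, the nodes of a network minimize a sum of private costs by exchanging messages with their neighbors. On directed networks, the push-pull/$\mathcal{AB}$ method [2], [3] does so at a linear rate, provided that the messages are real vectors. Digital links carry finitely many bits, so it matters how much of this rate survives quantization.

Xiong, Wu, You and Xie [1] combined the encoder of [4] with the robust tracker of [5] to obtain Q-DGT. All nodes quantize their innovations on one scale $C\xi^k$. Two guarantees are stated in [1]. The first allows arbitrary mixing parameters $\alpha,\beta$, and uses a number of levels that depends on $n$, on the weights and on the rate. The second uses three levels, and takes $\alpha,\beta$ sufficiently small.

Other linearly convergent schemes have related costs. For undirected networks, Michelusi, Scutari and Lee [7], following [6], preserve the order of the iteration count with $O(m\log(1+\frac1{1-\lambda}))$ bits per node and iteration on average, where $\lambda$ is the unquantized rate. This bound grows as the network becomes less connected. Compressed push-pull [8] handles digraphs, but its relative-error compressors have infinitely many outputs. The consensus scheme in [9] uses a fixed number of bits by coordinating one quantizer across the whole network. For a single worker, Lin, Kostina and Hassibi [10] showed that a finite bit rate can cost nothing in convergence rate.

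**Table I. Linearly convergent quantized methods**

| Reference | Network | Message for one vector |
|---|---|---|
| [10] | one worker and a server | fixed length |
| [7] | undirected | $O(m\log(1+\frac1{1-\lambda}))$ bits on average |
| [8] | directed | infinite alphabet |
| [1] | directed | $\Omega(\beta n)$ levels on a star (Proposition 1) |
| This paper | directed | $14m+6$ bits, fixed length |

The two guarantees of [1] lead to the following question. *Is there one alphabet that serves all directed networks without slowing their mixing?* We show that there is. Our contributions are these.

1. We prove that the dependence on $n$ in [1] is a property of its encoder, and not only of its analysis.
2. We design an encoder in which each node sets its scale from the scales of its in-neighbors. Its messages, including the scale information, lie in an alphabet that depends only on $m$. It does not use the convergence rate.
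3. We prove that the quantized iterates are those of exact push-pull with slightly displaced gradient evaluations. Hence rate certificates for the exact method transfer to the quantized one. For symmetric weights, the relative loss against the true worst-case rate is at most $4\eta L$, where $\eta\le1/(24L)$ is the step size, for rates down to $15/16$.

Section II states the problem and Section III gives the algorithm. Section IV contains the analysis, Section V gives examples, and Section VI concludes.

**Notation.** The Euclidean norm on $\mathbb R^m$ is $|\cdot|$. Node variables are stacked in $n\times m$ arrays with Frobenius norm $\|\cdot\|_2$. Sequences other than scales vanish for $k<0$. We write $(Dv)(k)=v(k-1)$ and $\Delta=I-D$. For a rate $\xi$ and a horizon $t$,
$$[\![v]\!]_\bullet=\Big(\sum_{k=0}^t\xi^{-2k}\|v(k)\|_\bullet^2\Big)^{1/2}.$$
The letter $M$ denotes finite constants that may depend on the instance and on $\xi$, but not on $t$. We identify a causal filter with its transfer function by $D=\zeta^{-1}$. If this function is analytic for $|\zeta|\ge\xi$, Parseval's identity bounds the gain of the filter in $[\![\cdot]\!]_\bullet$ by its largest norm on $|\zeta|=\xi$.

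## II. Preliminaries and Problem Formulation

### A. Graphs and Weights

**Assumption 1.** The digraph has $n\ge2$ nodes, is strongly connected, and has all self-loops.

Let $A=[a_{ij}]$ be row stochastic and $B=[b_{ij}]$ column stochastic, with positive entries exactly where $i$ receives from $j$. Their Perron vectors satisfy $\pi_A^{\mathsf T}A=\pi_A^{\mathsf T}$ and $B\pi_B=\pi_B$, and each sums to one. Fix any $\alpha,\beta\in(0,\frac12]$ and put
$$A_\alpha=(1-\alpha)I+\alpha A,\quad B_\beta=(1-\beta)I+\beta B,\quad \Pi_A=\mathbf 1\pi_A^{\mathsf T},\quad \Pi_B=\pi_B\mathbf 1^{\mathsf T}.$$
We use the customary weighted norms (see, e.g., [11])
$$\|v\|_A^2=\sum_i\frac{\pi_{A,i}}{\min_j\pi_{A,j}}|v_i|^2,\qquad \|v\|_B^2=\sum_i\frac{\max_j\pi_{B,j}}{\pi_{B,i}}|v_i|^2 .$$
With $\delta_A^2=\max_i\pi_{A,i}/\min_i\pi_{A,i}$, we have $\|v\|_2\le\|v\|_A\le\delta_A\|v\|_2$, and likewise for $B$. By Jensen's inequality, $A$ and $B$ are nonexpansive in their respective norms. In those norms, $\Pi_A$ and $\Pi_B$ are orthogonal projections. Define
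$$\chi=\delta_A\delta_B,\qquad \nu=\min\{\tfrac18,\ 1-\|A_\alpha-\Pi_A\|_A,\ 1-\|B_\beta-\Pi_B\|_B\}.$$
Let $s=3$ if $A$ and $B$ are self-adjoint in these norms, and $s=4/\sqrt\nu$ otherwise. In both cases $s\ge3$.

### B. Problem Formulation

The nodes seek the minimizer $x^\star$ of $\sum_if_i$ over $\mathbb R^m$.

**Assumption 2.** Every $f_i$ is strongly convex with modulus $\mu>0$.

**Assumption 3.** Every $\nabla f_i$ is $L$-Lipschitz.

Write $g_i(k)=\nabla f_i(x_i(k))$. Starting from $x(0)=0$ and $y(0)=g(0)$, we consider
$$\begin{aligned}x(k+1)&=x(k)+\alpha(A-I)\hat x(k)-\eta\,\Delta y(k),\\ y(k+1)&=y(k)+\beta(B-I)\hat y(k)+g(k+1),\end{aligned}\tag{1}$$
where $\eta>0$ and $\hat x,\hat y$ are the decoded values. We measure the step size by
$$\vartheta=\eta L\chi s .$$

If $\hat x=x$ and $\hat y=y$, then (1) is *exact push-pull* with weights $A_\alpha,B_\beta$ and tracker $z=\Delta y$. In that case $x=\mathcal Tg$, where
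$$\mathcal T=-\eta DR_A\Delta R_B,\qquad R_A=(I-DA_\alpha)^{-1},\qquad R_B=(I-DB_\beta)^{-1}.$$
Its worst-case rate $\rho^\star$ is the supremum of $\limsup_k\|x(k)-\mathbf 1x^\star\|_2^{1/k}$ over all costs satisfying Assumptions 2 and 3.

Our aim is to approach this rate with an alphabet that depends only on $m$. As in [1], local arithmetic is exact and the initial scales are agreed beforehand.

## III. Algorithm Development

### A. A Common Scale Does Not Give a Universal Alphabet

Q-DGT is (1) with $\beta(B\hat y-y)$ in place of $\beta(B-I)\hat y$. For $v\in\{x,y\}$, its estimates are
$$\hat v_i(k)=\hat v_i(k-1)+h(k)\,Q_K\!\Big(\frac{v_i(k)-\hat v_i(k-1)}{h(k)}\Big),\qquad h(k)=C\xi^k .$$
Here $Q_K$ rounds to $\{-K,\dots,K\}$. It saturates when its input exceeds $K+\frac12$ in modulus.

Consider the bidirectional star with hub 1 and uniform weights. Thus $a_{1j}=1/n$ for all $j$, $a_{j1}=a_{jj}=1/2$ for $j\ge2$, and $B=A^{\mathsf T}$.

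**Proposition 1.** *On this star, let $f_1=x^2/2$ and $f_j=(x-1)^2/2$ for $j\ge2$. Let $C,\eta>0$ and $\xi\in[\frac12,1)$ be arbitrary. If Q-DGT converges to $x^\star$ without saturation, then $K+1\ge\beta(n-1)/10$.*

*Proof:* See Appendix A. ∎

Thus three levels force $\beta\le20/(n-1)$. The hub is overwhelmed when all leaves transmit together. This suggests that a node's scale should depend on what it may be about to receive.

### B. The U-DGT Algorithm

The universal-alphabet algorithm U-DGT is (1) with the following encoder, applied separately to $v=x$ and $v=y$. Node $i$ forms
$$u_i^v(k)=\Delta^2v_i(k)-4e_i^v(k-1)+6e_i^v(k-2)-4e_i^v(k-3)+e_i^v(k-4).\tag{2}$$
It transmits a rounded value $p_i^v(k)$ and stores the error $e_i^v(k)=p_i^v(k)-u_i^v(k)$. The decoder is
$$\hat v_i(k)=2\hat v_i(k-1)-\hat v_i(k-2)+p_i^v(k).\tag{3}$$
Since $\Delta^2\hat v=p^v=\Delta^2v+\Delta^4e^v$, we have
$$\hat v=v+\Delta^2e^v.\tag{4}$$
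Predictive coding for consensus appears in [12], and the error feedback in (2) is that of higher-order sigma-delta modulation [13]. The sum-preserving term $(B-I)\hat y$ is as in [8].

**Algorithm 1: U-DGT at node $i$.** For $k=0,1,2,\dots$:

1. Compute $u_i^x(k),u_i^y(k)$ by (2), the scales by (5), and the integer vectors by (6).
2. For each variable, broadcast the integer vector and the ratio of the new scale to the previous one.
3. Recover the scales of the in-neighbors, and their estimates by (3).
4. Update $x_i$ and $y_i$ by (1).

### C. The Quantization Rule

Let $\lceil a\rceil_*$ be the least number $2^{j/4}$, $j\in\mathbb Z$, that is at least $a$. At step $k$, node $i$ sets
$$\begin{aligned}
P_i^x&=\max\{|u_i^x(k)|,\ \tfrac58[Ah^x(k-1)]_i,\ \tfrac14h_i^x(k-1)\},\\
P_i^y&=\max\{|u_i^y(k)|,\ \tfrac58[Bh^y(k-1)]_i,\ \tfrac14h_i^y(k-1),\ L|\Delta x_i(k)|\},\\
H_i^x&=\max\{P_i^x,\ \eta P_i^y/3\},\qquad H_i^y=\max\{P_i^y,\ 8LP_i^x\},\\
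h_i^v(k)&=\lceil H_i^v\rceil_* .
\end{aligned}\tag{5}$$
Fix an integer $K\ge2^{11}$ and put $\epsilon=1/(2K)$. With coordinatewise rounding to a nearest integer, let
$$q_i^v=\operatorname{round}\big(K\sqrt m\,u_i^v/h_i^v\big),\qquad p_i^v=\frac{h_i^v\,q_i^v}{K\sqrt m}.\tag{6}$$
Then $|u_i^v|\le h_i^v$ and $|e_i^v|\le\epsilon h_i^v$.

Scales adapted to a node's own signal are classical [14]. What makes (5) work is the neighbor term. Its coefficient $5/8$ exceeds $\alpha$ and $\beta$, so a scale rises before a disturbance reaches the node. The coefficient is also small enough that, even after rounding, the scales cannot sustain one another.

Positive initial scales $h(-1)$ on the grid are *admissible* if $h_i^v(0)\le2^8h_i^v(-1)$ for all $i,v$. We assume this throughout.

**Remark 1.** Admissible scales exist whenever $\vartheta\le\frac18$. Suppose that positive vectors $w^x,w^y$ satisfy
$$Aw^x\le2w^x,\quad Bw^y\le2w^y,\quad \eta w^y\le3w^x,\quad 8Lw^x\le w^y,\quad |\nabla f_i(0)|\le w_i^y .$$
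If $w/2\le h(-1)\le2w$, then (5) gives $h(0)\le3w\le6h(-1)$. When the row sums of $B$ are at most 2, take $w^y=C\mathbf 1$ and $w^x=\eta C\mathbf 1$ with $C>\max_i|\nabla f_i(0)|$. In general, take the limit of the local iteration
$$(w^x,w^y)\leftarrow\big(\tfrac12Aw^x+\tfrac\eta3w^y,\ \tfrac12Bw^y+8Lw^x+b\big),\qquad b_i=1+|\nabla f_i(0)|.$$
It contracts by the factor $\frac12+\frac13$ in the norm $(\|w^x\|_A^2/(\eta\delta_A)^2+\|w^y\|_B^2)^{1/2}$. No information about $x^\star$ is needed.

## IV. Convergence Analysis

We first show that the alphabet is finite. We then bound the effect of quantization and deduce the rate. Finally, we turn to three-level links.

### A. One Alphabet Avoids Saturation on Every Network

Rule (5) keeps $u_i^v$ in range by construction. What must be proved is that the scales themselves can be communicated with finitely many symbols.

**Theorem 1.** *Under Assumptions 1 and 3, if $\eta L\le3/8$, then*
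$$\tfrac14\le h_i^v(k)/h_i^v(k-1)\le2^8\qquad\text{for all } i,\ v\text{ and }k\ge0 .$$
*Consequently, every message belongs to a fixed set of at most $41(8K)^m$ elements, and of at most $41(2K+1)$ elements if $m=1$. For $K=2^{11}$, every message fits in $14m+6$ bits.*

*Proof:* See Appendix B. ∎

### B. Linear Convergence at Nearly the Unquantized Rate

The first bound in the next lemma does not depend on the network, and it is the reason for the second differences in (2)–(4). It is an exponentially weighted form of the known time regularity of lazy contractions [15].

**Lemma 1.** *Under Assumption 1, $\nu>0$. Let $(R,\Pi)$ be $(R_A,\Pi_A)$ or $(R_B,\Pi_B)$, with the corresponding norm, and let $R^\perp=R(I-\Pi)$. The three functions below are analytic for $|\zeta|\ge1-\nu/2$. For $1-\nu/2\le|\zeta|\le1$ they satisfy*
$$\|\Delta^2R\|\le8,\qquad\|\Delta R\|\le s,\qquad\|DR^\perp\|\le2/\nu .$$

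**Lemma 2.** *Let $\gamma=\eta n\pi_A^{\mathsf T}\pi_B$ and $\mathcal T_0=-\gamma D\Delta^{-1}\mathbf 1\mathbf 1^{\mathsf T}/n$. Then $\gamma\le\eta\chi$. On the same regions as in Lemma 1, $\mathcal T_1=\mathcal T-\mathcal T_0$ is analytic and has Euclidean operator norm at most $8\vartheta/(3\nu L)$.*

*Proof:* Both lemmas are proved in Appendix C. ∎

Put $g_i^\star=\nabla f_i(x^\star)$. For $k\ge0$, let $\tilde g(k)=g(k)-g^\star$ and $\tilde x(k)=x(k)-\mathbf 1x^\star$.

**Theorem 2.** *Under Assumptions 1–3, let $\vartheta\le\frac18$ and $\xi\in[1-\nu/2,1)$. The iterates of U-DGT satisfy*
$$x=\mathcal Tg+d,\qquad L[\![d]\!]_2\le\frac{2475\,\vartheta}{K}[\![\tilde g]\!]_2+M .$$

*Proof:* See Appendix D. ∎

Thus $x-d$ is a trajectory of exact push-pull whose gradients are evaluated at points displaced by $d$.

To turn this into a rate, we use the circle criterion, as in [16], [17]. Call $\xi$ *certified for $(\mu,L)$* if, for every sequence $v$ and every $t$, the output $w=\mathcal Tv$ satisfies
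$$\sum_{k=0}^t\xi^{-2k}\langle v(k)-\mu w(k),\,Lw(k)-v(k)\rangle\le0.\tag{7}$$
This is a property of the exact method alone. It holds whenever a nonnegative quadratic function $V$ of the state satisfies $V(k+1)\le\xi^2V(k)-\langle v-\mu w,Lw-v\rangle$.

Let $c=\frac12(\frac1\mu+\frac1L)$ and $r=\frac12(\frac1\mu-\frac1L)$. The inner product in (7) equals $\mu L(r^2\|v\|_2^2-\|w-cv\|_2^2)$, so (7) is equivalent to
$$[\![\mathcal Tv-cv]\!]_2\ge r[\![v]\!]_2.\tag{8}$$
For $\theta\in[0,1)$, put
$$L_\theta=\frac L{1-\theta},\qquad\mu_\theta=\frac\mu{1+\theta\mu/L}\ge(1-\theta)\mu .$$
Passing to $(\mu_\theta,L_\theta)$ leaves $c$ unchanged and replaces $r$ by $r+\theta/L$.

**Theorem 3.** *Under Assumptions 1–3, let $\vartheta\le\frac18$ and $\theta=2500\,\vartheta/K$, so that $\theta<\frac16$. If $\xi\in[1-\nu/2,1)$ is certified for $(\mu_\theta,L_\theta)$, then U-DGT satisfies $|x_i(k)-x^\star|=O(\xi^k)$ for all $i$.*

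*Proof:* Call a sequence *negligible* if its norm $[\![\cdot]\!]_2$ is bounded in $t$. Since $\mathbf 1^{\mathsf T}g^\star=0$, the filter $\Delta R_B$ maps the constant sequence $g^\star$ to $B_\beta^kg^\star=O((1-\nu)^k)$. As $R_A=\Delta^{-1}\Pi_A+R_A^\perp$, the filter $\mathcal T$ maps it to a constant $\mathbf 1a$ plus a negligible sequence.

Let $\iota$ equal $\mathbf 1(x^\star-a)/\gamma$ at $k=0$ and vanish afterwards. By Lemma 2, $\mathcal T\iota$ is $\mathbf 1(a-x^\star)$ plus a negligible sequence. Hence, with $v=\tilde g+\iota$, the sequence $\tilde x-\mathcal Tv-d$ is negligible.

Assumptions 2 and 3 give $\langle\tilde g-\mu\tilde x,L\tilde x-\tilde g\rangle\ge0$ at every step [18, Thm. 2.1.12]. Equivalently, $\|\tilde x-c\tilde g\|_2\le r\|\tilde g\|_2$. By (8) and Theorem 2,
$$\Big(r+\frac\theta L\Big)[\![\tilde g]\!]_2\le[\![\tilde x-c\tilde g]\!]_2+[\![d]\!]_2+M\le\Big(r+\frac{0.99\,\theta}L\Big)[\![\tilde g]\!]_2+M .$$
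So $\tilde g$ is negligible, and $\mu\|\tilde x(k)\|_2\le\|\tilde g(k)\|_2=O(\xi^k)$. ∎

The next theorem assumes no certificate. It compares U-DGT with the true worst-case rate of exact push-pull at the same $\alpha,\beta,\eta$.

**Theorem 4.** *Let Assumptions 1–3 hold.*

*(a) On any digraph, let $\vartheta\le\nu/8$ and $\tau=3\vartheta/\nu$. Then U-DGT converges as $O(\xi^k)$ with*
$$1-\xi=(1-\tau)\gamma\mu\ \ge\ (1-\tau)^2(1-\rho^\star).$$

*(b) Let $A=B$ be symmetric, $\alpha=\beta$ and $\eta L\le\frac1{24}$. Then U-DGT converges as $O(\xi^k)$, for a $\xi<1$ with*
$$1-\xi\ge\min\{\tfrac1{16},\ (1-\theta)(1-\rho^\star)\},\qquad\theta=7500\,\eta L/K\le4\eta L .$$

*Proof:* See Appendix E. ∎

**Remark 2.** The network enters the step size conditions, as it does for exact push-pull [2], but it never enters the alphabet. In (b), the step size condition is also independent of the network. On a general digraph with $\nu/8<\vartheta\le1/8$, we transfer certified rates only, and these may be slower than $\rho^\star$.

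### C. Three-Level Links Cost a Constant Factor

**Corollary 1.** *Let $m=1$, and suppose that a node can broadcast one ternary symbol per variable in each time slot. Whenever Theorem 3 or 4 gives the rate $\xi$ with $K=2^{11}$, the rate $\xi^{1/11}$ per slot is achievable. With binary symbols, the rate $\xi^{1/18}$ is achievable.*

*Proof:* By Theorem 1 there are at most $41\cdot4097=167977$ messages. This is less than $3^{11}$ and less than $2^{18}$. Send one message per variable in every 11 slots, or every 18 slots, respectively. ∎

## V. Examples

The following examples are analytical. We take $\alpha=\beta=\frac12$ and $K=2^{11}$.

*Star.* For the star of Proposition 1 with $n\ge3$, we have $\pi_A=\pi_B=(n,2,\dots,2)/(3n-2)$, $\chi=n/2$, $\nu=\frac18$ and $s=3$. The step size $\eta=1/(96nL)$ satisfies Theorem 4(a) and gives $\gamma\ge1/(864L)$. So ternary links achieve a rate $1-\Omega(\mu/L)$ uniformly in $n$.

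By contrast, three-level Q-DGT needs $\beta\le20/(n-1)$. With such a $\beta$, even exact push-pull has $\rho^\star\ge1-10/(n-1)$. Indeed, for quadratic costs of curvature $L$, differences between leaves have the characteristic polynomial $(\zeta-1+\frac\alpha2)(\zeta-1+\frac\beta2)+\eta L(\zeta-1)$, which changes sign on $(1-\frac\beta2,1)$.

*Poorly connected undirected networks.* Fix $L/\mu$, take symmetric $A=B$ with $\nu\to0$, and let $\eta=\nu/\sqrt{\mu L}$. Theorem 4(b) gives $1-\xi\ge(1-O(\nu))(1-\rho^\star)$. The fixed alphabet therefore becomes lossless in a limit where the bit bound of [7] diverges.

## VI. Conclusion

The trade-off between levels and mixing speed in Q-DGT comes from its encoder. With neighbor-dependent scales, second-order prediction and noise shaping, one finite alphabet serves every strongly connected digraph and nearly preserves the unquantized rate, within the stated step size ranges. We have not optimized the constants. The smallest universal alphabet remains unknown, as does the answer for time-varying digraphs.

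## Appendix

### A. Proof of Proposition 1

All leaves evolve identically. Without saturation, for $v\in\{x,y\}$,
$$|\hat v_i(k)-v_i(k)|\le h(k)/2,\qquad|\Delta v_i(k)|\le(K+1)h(k-1).$$

Suppose first that $\hat y_2\equiv0$. Then $y_2\to0$. The leaf update is
$$y_2(k+1)=(1-\beta)y_2(k)+\tfrac\beta n\hat y_1(k)+x_2(k+1)-1 .$$
Since $x^\star=1-1/n$, it follows that $\hat y_1\to1/\beta$, and so $y_1\to1/\beta$. The $x$-update gives $\pi_A^{\mathsf T}x(k+1)=-\eta\pi_A^{\mathsf T}y(k)$. In the limit, $x^\star=-\eta\pi_{A,1}/\beta<0$, a contradiction.

Hence $|\Delta\hat y_2(k)|\ge h(k)$ for some $k\ge0$. Differencing the hub update gives
$$\tfrac{\beta(n-1)}2\Delta\hat y_2(k)=\Delta y_1(k+1)-(1-\beta)\Delta y_1(k)-\tfrac\beta n\Delta\hat y_1(k)-\Delta x_1(k+1).$$
As $h(k-1)\le2h(k)$, the right side has modulus at most $5(K+1)h(k)$. ∎

### B. Proof of Theorem 1

The lower bound is immediate from (5). The upper bound holds at $k=0$ by admissibility. Assume that it holds at step $k$ for all nodes. Fix $i$, drop this index, and write $H^v$ for $H_i^v$ at step $k$. Since $8\eta L/3\le1$,
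$$\eta H^y\le3H^x,\qquad8LH^x\le H^y.\tag{9}$$

**Step 1: Local terms.** By (5), $h^v(k)\le2H^v$ and $h^v(k-j)\le4^jH^v$ for $1\le j\le k+1$. So the error terms in (2) total at most $624\epsilon H^v$ at step $k$, and at most $160\epsilon H^v$ at step $k+1$. Both bounds are below $H^v$. It follows that
$$|\Delta^2v(k)|\le2H^v,\qquad|\Delta^2y(k-1)|\le2h^y(k-1)\le8H^y .$$

**Step 2: Incoming terms.** We have $|p^v(k)|\le2H^v$, and $|p_j^v(k)|\le(1+\epsilon)h_j^v(k)$ for every $j$. The induction hypothesis gives
$$[Ah^x(k)]_i\le256[Ah^x(k-1)]_i\le256\cdot\tfrac85H^x.\tag{10}$$
Since $\alpha\le\frac12$, we obtain $\alpha|[(A-I)p^x(k)]_i|\le206H^x$. The same estimates hold for $y$, with $B$ and $\beta$.

**Step 3: The next demands.** Applying $\Delta^2$ to (1) gives
$$\begin{aligned}\Delta^2x(k+1)&=\Delta^2x(k)+\alpha[(A-I)p^x(k)]_i-\eta\big(\Delta^2y(k)-\Delta^2y(k-1)\big),\\ \Delta^2y(k+1)&=\Delta^2y(k)+\beta[(B-I)p^y(k)]_i+\Delta g(k+1)-\Delta g(k).\end{aligned}$$
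By (9), $|\Delta^2x(k+1)|\le(2+206+30)H^x=238H^x$. Hence $|u^x(k+1)|\le239H^x$, and
$$|\Delta g(k+1)|\le L|\Delta x(k+1)|\le H^y+238LH^x\le31H^y .$$
Also $|\Delta g(k)|\le H^y$. For $k\ge1$ this follows from Assumption 3 and (5), and for $k=0$ from $g(0)=u^y(0)$. Therefore
$$|u^y(k+1)|\le(1+2+206+31+1)H^y=241H^y .$$
Together with (10), these bounds show that $P^v\le256H^v$ for the demands $P^v$ at step $k+1$. By (9), and because multiplication by 256 preserves the grid, $h^v(k+1)\le256h^v(k)$. This completes the induction.

**Step 4: Counting.** The scale ratio is $2^{j/4}$ with $-8\le j\le32$, which gives 41 values. By (6), the integer vector $q$ has $\ell_1$ norm at most $(K+1)m$. The number of such vectors is at most
$$2^m\binom{(K+2)m}m\le\big(2\mathrm e(K+2)\big)^m\le(8K)^m .$$
For $m=1$, we have $|q|\le K$. ∎

### C. Proofs of Lemmas 1 and 2

Let $W$ be $A_\alpha$ or $B_\beta$, and let $N=I-W$. Since $\alpha,\beta\le\frac12$, the matrix $2W-I$ is nonexpansive. The parallelogram law gives
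$$\|Wv\|^2+\|Nv\|^2\le\|v\|^2.\tag{11}$$
By strong connectivity, $N$ is injective on $\ker\Pi$. Thus $\nu>0$.

The range and kernel of $\Pi$ are orthogonal and invariant under $W$. On the range, the three functions of Lemma 1 equal $\Delta$, $1$ and $0$, so the claims hold there. On the kernel, $\|W\|\le1-\nu$. This gives analyticity, and also $\|DR\|=\|(\zeta-W)^{-1}\|\le2/\nu$.

Now let $(\zeta-W)v=u$ in the complexified kernel, with $\|u\|=1$. By (11), $\|Wv\|\le\|v\|-\|Nv\|^2/(2\|v\|)$. Averaging this with $\|Wv\|\le(1-\nu)\|v\|$ gives
$$|\zeta|\,\|v\|\le1+\|Wv\|\le1+(1-\tfrac\nu2)\|v\|-\frac{\|Nv\|^2}{4\|v\|}.$$
Hence $\|Nv\|^2\le4\|v\|$. Since $(\zeta-1)v=u-Nv$,
$$|\zeta-1|\,\|v\|\le1+2\|v\|^{1/2}.\tag{12}$$
Put $a=|\zeta-1|\,\|v\|^{1/2}$. Multiplying (12) by $|\zeta-1|\le2$ gives $a^2\le2+2a$, so $a^2\le(1+\sqrt3)^2<7.5$. As $\Delta^2R=\zeta^{-1}(\zeta-1)^2(\zeta-W)^{-1}$ and $|\zeta|\ge\frac{15}{16}$, we get $\|\Delta^2R\|\le8$.

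Next, $\Delta R=(\zeta-1)(\zeta-W)^{-1}$, so (12) gives $\|\Delta R\|\le1+2\sqrt{2/\nu}\le4/\sqrt\nu$. If $W$ is self-adjoint, its eigenvalues $\lambda$ on the kernel lie in $[0,1-\nu]$, and
$$\frac{|\zeta-1|}{|\zeta-\lambda|}\le1+\frac{1-\lambda}{|\zeta|-\lambda}\le3 .$$
This proves Lemma 1.

For Lemma 2, substitute $R=\Delta^{-1}\Pi+R^\perp$ to obtain
$$\mathcal T=-\eta D\Delta^{-1}\Pi_A\Pi_B-\eta\big(\Pi_ADR_B^\perp+DR_A^\perp\Delta R_B\big).$$
The first term is $\mathcal T_0$. A product $EF$ has Euclidean operator norm at most $\chi\|E\|_A\|F\|_B$. Applied to $\Pi_A\Pi_B$, this gives $n\pi_A^{\mathsf T}\pi_B\le\chi$. Applied to the second term, it gives the bound $2\eta\chi(1+s)/\nu\le8\vartheta/(3\nu L)$. ∎

### D. Proof of Theorem 2

**Step 1: Identities.** By (1) and (4), with $z=\Delta y$,
$$\hat y=R_B(g+\Delta^3e^y),\qquad\hat x=R_A(-\eta Dz+\Delta^3e^x).$$
Put $J_A=\Delta^2R_A-\Delta$ and $J_B=\Delta^2R_B-\Delta$. Using (4) again, and $u^v=\Delta^2\hat v-e^v$, we find
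$$\begin{aligned}
z&=\Delta R_Bg+\Delta^2J_Be^y,& u^y&=\Delta^2R_Bg+(\Delta^5R_B-I)e^y,\\
x&=-\eta DR_Az+\Delta J_Ae^x,& u^x&=-\eta D\Delta^2R_Az+(\Delta^5R_A-I)e^x .
\end{aligned}$$
In particular, $d=\Delta J_Ae^x-\eta D\Delta^2R_AJ_Be^y$.

**Step 2: Signals in terms of scales.** Since $\xi\ge\frac{15}{16}$, the gains of $D$ and $\Delta$ are at most $\frac{16}{15}$ and $\frac{31}{15}$. Lemma 1 then gives the following bounds.

| Filter | $J$ | $\Delta J$ | $\Delta^2J$ | $D\Delta^2R$ | $\Delta^5R-I$ |
|---|---|---|---|---|---|
| Gain at most | $151/15$ | $21$ | $44$ | $128/15$ | $72$ |

Define
$$X=\frac{[\![h^x]\!]_A}{\eta\delta_A},\quad Y=[\![h^y]\!]_B,\quad S=\sqrt{X^2+Y^2},\quad G=[\![\tilde g]\!]_B,\quad Z=[\![z]\!]_B .$$
All are finite, because the horizon is finite. Replacing $g$ by $\tilde g$ changes $\Delta R_Bg$ by $B_\beta^kg^\star=O((1-\nu)^k)$, which contributes only to $M$. We use $\|\cdot\|_A\le\delta_A\|\cdot\|_B$, $\|\cdot\|_B\le\delta_B\|\cdot\|_A$, $|e_i^v|\le\epsilon h_i^v$ and $\eta L\chi\le\frac1{24}$. Step 1 gives
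$$\begin{aligned}
Z&\le sG+44\epsilon Y+M,\\
U_1:=[\![u^x]\!]_A/(\eta\delta_A)&\le8.6Z+72\epsilon X,\\
U_2:=[\![u^y]\!]_B&\le8G+72\epsilon Y+M,\\
U_3:=L[\![\Delta x]\!]_B&\le\tfrac{16}{15}\vartheta Z+44\epsilon\eta L\chi X\le0.2Z+2\epsilon X,
\end{aligned}$$
and also
$$[\![d]\!]_A\le\epsilon\eta\delta_A(21X+86Y)\le90\,\epsilon\eta\delta_AS.\tag{13}$$
Let $U=(U_1^2+U_2^2+U_3^2)^{1/2}$. By Minkowski's inequality and $s\ge3$,
$$U\le9Z+8G+74\epsilon S+M\le12sG+470\epsilon S+M.\tag{14}$$

**Step 3: Scales in terms of signals.** Let $E^2=[\![P^x]\!]_A^2/(\eta\delta_A)^2+[\![P^y]\!]_B^2$. In (5), bound the square of each maximum by the sum of the squares of its entries. Since $\lceil a\rceil_*^2\le\sqrt2a^2$ and $8\eta L\chi\le\frac13$,
$$S^2\le\sqrt2\,(1+\tfrac19)E^2\le1.58E^2 .$$
Since $A$ and $B$ are nonexpansive,
$$E^2\le U^2+(\tfrac{25}{64}+\tfrac1{16})(\tfrac{16}{15})^2S^2+M\le U^2+0.52S^2+M,$$
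where $M$ accounts for $h(-1)$. Together these give $S\le3U+M$.

**Step 4: Closing the loop.** By (14), $S\le36sG+1410\epsilon S+M$. As $\epsilon\le2^{-12}$, we get $S\le55sG+M$. Insert this in (13), and use $G\le\delta_B[\![\tilde g]\!]_2$ and $\epsilon=1/(2K)$. ∎

### E. Proof of Theorem 4

We first record the standard certificate for gradient descent [16]. Let $0<\mu'<L'$ and $\gamma(\mu'+L')\le2$, and put $\xi_0=1-\gamma\mu'$. Expanding both sides shows that
$$(L'-\mu')\big(|w-\gamma v|^2-\xi_0^2|w|^2\big)+2\gamma\xi_0\langle v-\mu'w,L'w-v\rangle=\gamma\big(\gamma(\mu'+L')-2\big)|v-\mu'w|^2\le0 .$$
The inequality persists when $\xi_0^2$ is replaced by $\xi^2\ge\xi_0^2$. Summing it with weights $\xi^{-2k}$ proves (7) for $\mathcal T_0$ on the consensus subspace, with parameters $(\mu',L')$ and any $\xi\ge\xi_0$. On the orthogonal complement $\mathcal T_0=0$, and (7) is immediate.

**Part (a).** We have $\tau\le\frac38$ and $\gamma L\le\vartheta/3\le\nu/24$. Thus $\xi=1-(1-\tau)\gamma\mu$ is at least $1-\nu/2$ and at least $1-\gamma\mu_\tau$. The certificate above for $(\mu_\tau,L_\tau)$, together with Lemma 2, gives
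$$[\![\mathcal Tv-cv]\!]_2\ge\Big(r+\frac\tau L-\frac{8\vartheta}{3\nu L}\Big)[\![v]\!]_2\ge\Big(r+\frac\theta L\Big)[\![v]\!]_2,$$
because $\vartheta/(3\nu)\ge8\vartheta/3\ge\theta$. So Theorem 3 applies.

To bound $\rho^\star$, run exact push-pull on $f_i=\frac\mu2(x-1)^2$, in each coordinate if $m>1$. The transform of $\tilde x$ satisfies $(I-\mu\mathcal T)\tilde x=-\mathbf 1\zeta/(\zeta-1)$. It therefore equals
$$\frac{-\zeta\,b(\zeta)}{\zeta-1+\gamma\mu\phi(\zeta)},\qquad b=(I-\mu\mathcal T_1)^{-1}\mathbf 1,\qquad\phi=\mathbf 1^{\mathsf T}b/n .$$
For real $\zeta\in[1-\nu/2,1]$, the norm of $\mu\mathcal T_1$ is at most $\tau$. So $b$ is finite and nonzero there, and $|\phi-1|\le\tau/(1-\tau)<1$. The denominator is positive at $1$ and nonpositive at $1-\gamma\mu/(1-\tau)$, which lies in this interval. The transform has a pole between these two points, so $\rho^\star\ge1-\gamma\mu/(1-\tau)$.

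**Part (b).** We use the modal decomposition with which Tian, Chai and Xu [19] determined the optimally tuned rate of exact gradient tracking.

Here $\chi=1$, $s=3$ and $\gamma=\eta$. The eigenvalues of $A_\alpha$ other than 1 lie in $[0,\sigma]$, where $\sigma<1$ is the largest of them. On the eigenspace of $\lambda$, the filter $\mathcal T$ acts as $-\eta\psi_\lambda$, with $\psi_\lambda=(\zeta-1)/(\zeta-\lambda)^2$. Let $\zeta_+\in(\sigma,1)$ solve $(\zeta-\sigma)^2=\eta L(1-\zeta)$, and put $\rho=\max\{1-\eta\mu,\zeta_+\}$.

The costs $\frac\mu2(x-1)^2$ give the exact rate $1-\eta\mu$. If $b$ is an eigenvector for $\sigma$, the costs $\frac L2x^2-b_ix$ have $x^\star=0$ and give the transform $\eta\zeta b/((\zeta-\sigma)^2+\eta L(\zeta-1))$, which has a pole at $\zeta_+$. Hence $\rho^\star\ge\rho$.

Moreover, $\rho\ge(1+\sigma)/2$. This is clear if $\eta\mu\le(1-\sigma)/2$. Otherwise $\eta L>(1-\sigma)/2$, which forces $\zeta_+>(1+\sigma)/2$. Consequently,
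$$\xi=\max\{\tfrac{15}{16},\ 1-(1-\theta)(1-\rho)\}\in[1-\nu/2,1).$$

It remains to certify $\xi$ for $(\mu_\theta,L_\theta)$. The eigenvalue 1 is covered by the gradient descent certificate, since $\xi\ge1-\eta\mu_\theta$. For $\lambda\le\sigma$, we claim that
$$1+\eta L_\theta\operatorname{Re}\psi_\lambda\ge0\quad\text{on }|\zeta|=\xi.\tag{15}$$
The point $\omega=1/(\zeta-\lambda)$ traces a circle centered on the real axis, so $|\omega|^2$ is affine in $a=\operatorname{Re}\omega$. Thus
$$\operatorname{Re}\psi_\lambda=a-(1-\lambda)(2a^2-|\omega|^2)$$
is concave in $a$, and its minimum occurs at $\zeta=\xi$ or $\zeta=-\xi$. At these two points, (15) follows from
$$\eta L_\theta(1-\xi)\le\eta L(1-\zeta_+)=(\zeta_+-\sigma)^2\le(\xi-\lambda)^2,\qquad \eta L_\theta(1+\xi)\le\tfrac1{10}\le(\xi+\lambda)^2 .$$

Apply Parseval's identity to $v$ truncated at time $t$. By (15), we get $\sum_{k\le t}\xi^{-2k}\langle v,L_\theta w-v\rangle\le0$ on this eigenspace. Finally,
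$$\langle v-\mu_\theta w,L_\theta w-v\rangle=\Big(1-\frac{\mu_\theta}{L_\theta}\Big)\langle v,L_\theta w-v\rangle-\frac{\mu_\theta}{L_\theta}\|L_\theta w-v\|_2^2 .$$
Summing over the orthogonal eigenspaces gives (7), and Theorem 3 completes the proof. ∎
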